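# Mistakes Look Like Kindness: Inferring Altruism from Imperfect Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

People misjudge their options, and those around them adapt. To tolerate such behaviour, reward inference often favours the rewards under which observed play has a small equilibrium gap. We ask what this principle concludes about the altruism of agents who really do err. In repeated matrix games with independent Gaussian mistakes and low inverse temperature, we prove that it fits only the symmetric part of the agents' responses to one another. Broad classes of selfish and antisocial populations are therefore reported to be fully cooperative, even when the mistakes are arbitrarily small. In a solvable game, the effect persists up to the temperature at which equilibria multiply. Asking for mistakes to be independent, rather than small, repairs the inference. It recovers the altruism levels of generic populations without knowledge of the mistake distribution or of the equilibrium selection rule.

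## 1 Introduction

Multi-agent inverse reinforcement learning (MAIRL) can in principle tell us whether an agent cares about its partners. Villin and Dimitrakakis [18] give each agent an intrinsic reward and an altruism level $\lambda_i$, and infer both by watching agents in different groups of size $n$. On their scale, $-1$ gives a zero-sum game, $0$ is egoism, and $n-1$ is full cooperation.

Their main method, the Policy-Oriented Reward Posterior (PORP), is meant for imperfect agents. It scores a candidate by how far the demonstrated policies are from equilibrium under it. Their identifiability analysis and their experiments, however, use exact equilibria. *What does PORP conclude when the agents make mistakes?*

One might expect independent mistakes of mean zero to average out. They do not, because partners respond to them. If one agent overrates an action, its partner adjusts so as to profit from that action. An observer then sees a choice that costs the chooser and benefits the partner, and reads it as a favour. We compute the size of this effect and show how to remove it.

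**Contributions.**

1. We determine what the equilibrium gap fits at low inverse temperature $\beta$: a multiple of the symmetrised response matrix (Proposition 1).
2. We prove that PORP then concentrates near $\hat\lambda_i=n-1$, with an explicit error term (Theorem 1). The error vanishes when agents face the same incentives at uniform play, for any size of mistake and any common true level other than $-(n-1)$. For egoists with arbitrary diverse rewards, it vanishes under the summed gap and is $O(|\mathcal A|^{-1/2})$ under the gaps of [18].
3. We show that independence of the mistakes identifies every agent's soft response, at any $\beta$ and under any equilibrium selection (Theorem 2). This yields a consistent replacement for the gap.
4. We solve a game in which the misreading occurs at fixed $\beta$ and survives as the mistakes tend to zero (Proposition 2).

All results concern repeated matrix games. We make no claim about general controlled dynamics.

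## 2 Related Work

*Reward identification in games* has advanced since [18]. Recent work treats zero-sum games [11], variation in rivals' policies [12], active probing [4], and altruism in mean-field games [7]. It asks when equilibrium behaviour determines rewards. We ask in which direction inference errs when behaviour departs from equilibrium.

*Gap-based inference* is widespread. PORP builds on the optimality prior of [8]. Related principles underlie quantal regret [15] and the suboptimality loss of [9]. With entropy regularisation, the summed gap is the two-step pseudo-likelihood of econometrics [1], up to sign and an additive constant. We know of no earlier result that locates the limit of such methods on the altruism scale.

*Simultaneity bias* goes back to Haavelmo [10]. It is also classical that a simultaneous Gaussian autoregression has a symmetric conditional representation [5, 19], and this is the source of our intuition. Our additions are the analysis of the nonsmooth gaps of [18], and the joint fit of intrinsic rewards and individual altruism levels. Andreoni [3] distinguishes kindness from confusion in public-goods games, where every error is a contribution. Our mistakes are symmetric, so the mechanism is different.

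*Independent residuals* are a standard fitting criterion in causal discovery [14], and we borrow the statistic of [16]. For cyclic models, [13] proves generic identifiability with two variables and Gaussian noise. For games, [2] allows finitely supported heterogeneity under an exclusion restriction. Theorem 2 needs no such restriction, but assumes that policies are observed. Its proof is a form of identification at infinity [17].

## 3 Preliminaries

**Games.** There are $m$ agents, who play in groups $g$ of size $n\ge2$. They share an action set $\mathcal A$ of size $p\ge2$. Agent $i$ has an intrinsic reward $r_i(a_i,\mathbf a_{-i})$ that is symmetric in its partners' actions. As noted in [18], dependence on joint actions can be moved into the state: follow each joint action by an outcome state that pays the reward and returns to the start.

**Altruism.** With $\mu_i=\lambda_i/(n-1)$, the effective reward is
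$$R_{g,i}=r_i+\mu_i\sum_{k\in g\setminus i}r_k .$$
We write $\theta=(r_i,\mu_i)_{i\le m}$ for the true population and put hats on candidates.

**Responses.** Let $V\subset\mathbb R^{\mathcal A}$ be the space of vectors with zero sum, of dimension $d=p-1$. Let $x_i\in V$ be the policy $\pi_i$ minus the uniform policy. The expected intrinsic reward expands uniquely as
$$r_i(\boldsymbol\pi)=\text{const}+\langle b_i,x_i\rangle+\sum_{k\ne i}\langle e_i,x_k\rangle+\sum_{k\ne i}\langle x_i,A_ix_k\rangle+\sum_{\substack{k<l\\k,l\ne i}}\langle x_k,B_ix_l\rangle+\cdots, \tag{1}$$
where $B_i$ is symmetric and the omitted terms have degree at least three. Every choice of $b_i,e_i,A_i$ and symmetric $B_i$ is realised by some reward. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|r_i\|$ for the largest norm of a coefficient in (1).

Let $q_{g,i}(\boldsymbol\pi_{-i})\in V$ be the centred vector of expected effective rewards of $i$'s actions. Then $q_{g,i}=h_{g,i}+\sum_{k\ne i}J_{g,ik}x_k+\cdots$, where
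$$h_{g,i}=b_i+\mu_i\sum_{k\in g\setminus i}e_k,\qquad J_{g,ik}=A_i+\mu_i\Big(A_k^\top+\sum_{j\in g\setminus\{i,k\}}B_j\Big). \tag{2}$$
The block matrix $J_g$, with zero diagonal blocks, is the *response matrix*.

**Gaps.** Put $\mathrm{KL}_i=D_{\rm KL}\big(\pi_i\,\|\,\mathrm{softmax}(\beta\hat q_{g,i}(\boldsymbol\pi_{-i}))\big)$. The Policy Stability Gap (PSG) of [18] is $\max_i\mathrm{KL}_i$. In a repeated matrix game with discount factor $\gamma$, their QRE Imitation Gap equals the PSG divided by $\beta(1-\gamma)$, so our results cover both. We also treat the *summed gap* $\sum_i\mathrm{KL}_i$. The symbol $\Delta_{\hat\theta,g}(\boldsymbol\pi)$ stands for either.

## 4 Problem Formulation

### 4.1 Agents Who Make Mistakes

**Assumption 1.** In each session of a group $g$, every member draws an independent standard Gaussian vector $\xi_i\in\mathbb R^{\mathcal A}$. The group then plays a solution of
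$$\pi_i=\mathrm{softmax}\big(\beta\,[\,q_{g,i}(\boldsymbol\pi_{-i})+\delta\xi_i\,]\big),\qquad i\in g. \tag{3}$$
Sessions are independent, and those of the same group are identically distributed.

A solution exists by Brouwer's theorem. If there are several, any measurable rule may select one. Three features of the model matter.

1. The mistake size $\delta>0$ is measured in units of reward. Setting $\delta=0$ gives the quantal response equilibrium of [18].
2. Agents are nearly optimal. Under the true rewards, $\mathrm{KL}_i\le\beta^2\delta^2|\xi_i|^2/2$.
3. A mistake lasts for a session, and partners respond to the policy actually played.

### 4.2 Objective

Each of the $\binom mn$ groups is observed for $N\ge1$ sessions, giving $T=N\binom mn$ sessions in all. We give the analyst the true $\beta$ and the exact policy of every session. For a concentration parameter $c>0$, PORP becomes
$$\mathbb P(\hat\theta\mid\mathcal X)\;\propto\;\mathbb P(\hat\theta)\,\exp\Big(-c\sum_{\text{sessions }(g,\boldsymbol\pi)}\Delta_{\hat\theta,g}(\boldsymbol\pi)\Big). \tag{4}$$
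The prior is counted once, as in Algorithm 2 of [18]. Since the policies are known, the approximation of normalising constants made there plays no role. We want to know where (4) places the altruism levels.

## 5 Inferring Altruism from Gaps

### 5.1 What the Gap Fits

For $w\in V^n$, let $F(w)=\max_i|w_i|^2$ for the PSG and $F(w)=\sum_i|w_i|^2$ for the summed gap. With $\xi$ standard Gaussian on $V^n$ and $X_i=|\xi_i|^2/d$, define
$$\alpha_0=\frac{\mathbb EF(\xi)}{nd},\qquad \alpha_1=\alpha_0+\mathbb E\big[F(\xi)(X_1-1)(X_2-1)\big],\qquad \tau=\frac{\alpha_0+\alpha_1}{2\alpha_1}.$$
Both $\alpha_0$ and $\alpha_1$ are positive. For the summed gap $\tau=1$. For the PSG, $\tau=1+O(p^{-1/2})$ at fixed $n$ (Lemma 3).

Fix a group and drop its subscript. Write $\epsilon=\beta/p$, and $G^\pm=(G\pm G^\top)/2$ for a matrix $G$. For any candidate game, altruism-structured or not, define
$$\mathcal Q(\hat J)=\alpha_1\big|\hat J^+-\tau(J+J^\top)\big|^2+\alpha_0|\hat J^-|^2,\qquad \eta=\frac1\delta\Big(\frac{\hat h-h}{\epsilon}+(\hat J-J)h\Big).$$
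The vector $\eta$ measures the candidate's error in predicting average behaviour.

**Proposition 1.** *Fix $\delta>0$. There is a number $\ell_\beta$, independent of the candidate, such that $\Phi_\beta=\frac{2p^3}{\beta^4\delta^2}\,\mathbb E\Delta-\ell_\beta$ satisfies, as $\beta\to0$:*

*(a) $\Phi_\beta=\mathcal Q(\hat J)+\alpha_0|\eta|^2+o(1)$, uniformly for bounded $\eta$;*

*(b) $\Phi_\beta\ge\mathcal Q(\hat J)-o(1)$, with no restriction on $\eta$.*

*Both statements are uniform over bounded true and candidate rewards.*

The gap thus prefers $\tau(J+J^\top)$ to the true matrix $J$.

### 5.2 Where the Posterior Goes

Altruism cannot be read from response matrices if all agents are alike. Call a population *$\kappa$-diverse*, for $\kappa>0$, if $m\ge\max(n+1,4)$ and, after any two agents are removed, the mean of $|A_k-A_l|^2$ over the remaining pairs is at least $\kappa^2$. Write $\operatorname{rms}$ for the root mean square.

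**Lemma 1.** *Let $\theta^\star$ be $\kappa$-diverse with a common weight $\mu^\star\ne0$. Let $\hat\theta$ satisfy $\|\hat r_i\|,|\hat\mu_i|\le M$. Then*
$$\operatorname{rms}_i(\hat\mu_i-\mu^\star)\le C\,\operatorname{rms}_{g,i,k}\big|\hat J_{g,ik}-J^\star_{g,ik}\big|,$$
*where $C$ depends only on $n,M,\kappa,\mu^\star$.*

Let $\omega=\max|h_{g,i}-h_{g',k}|$ be the spread of the agents' incentives at uniform play.

**Theorem 1.** *Let the true population be $\kappa$-diverse, with $\|r_i\|\le1$ and a common level $\lambda=(n-1)\mu\ne-(n-1)$. Let the prior be i.i.d. across agents, supported on $\{\|\hat r_i\|,|\hat\mu_i|\le M\}$, with density bounded below there, where $M\ge2+2\tau(1+|\mu|)$. Fix $\delta>0$ and put*
$$\mathrm{err}=\begin{cases}\omega/\delta,&\lambda\ne0,\\ \min\{\omega/\delta,\ |\tau-1|\},&\lambda=0.\end{cases}$$
*There is $C=C(n,\lambda,M,\kappa)$ with the following property. For every $\zeta>0$ there is $\beta_0>0$ such that, for every $0<\beta<\beta_0$ and some $K<\infty$,*
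$$\mathbb E\;\mathbb P\Big(\operatorname{rms}_i\big(\hat\lambda_i-(n-1)\big)>C\,\mathrm{err}+\zeta\;\Big|\;\mathcal X\Big)\le e^{Km-T/K}.$$
*The constants $\beta_0$ and $K$ do not depend on $m$ or $N$.*

The right side tends to zero as $N\to\infty$. It also tends to zero as $m\to\infty$ with one session per group, so adding groups strengthens the wrong conclusion. The prior contains the truth throughout.

**Corollary 1.** *Under these hypotheses, for every $\delta>0$ and as $\beta\to0$, the large-sample posterior concentrates at full cooperation:*

1. *for either gap and every $\lambda\ne-(n-1)$, if $\omega=0$;*
2. *for the summed gap and egoists, whatever their rewards;*
3. *for the PSG and egoists, whatever their rewards, up to an error $O(p^{-1/2})$.*

For $n\ge3$ the first case includes $\lambda=-1$. Zero-sum games are then reported as common-interest games.

Equal true levels are not essential. For fixed $m$ and small $\beta$, equation (3) is a contraction, so expected gaps depend continuously on $\theta$. The proof uses only a strict inequality between expected gaps. The conclusion therefore also holds, with the same threshold, for all nearby populations.

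**Intuition.** Linearising (3), the policies fluctuate like $(I-\epsilon J)^{-1}\xi$, whose covariance is $I+\epsilon(J+J^\top)+O(\epsilon^2)$. Minimising a gap regresses each policy on the others. The regression cannot tell $i$ responding to $k$ from $k$ responding to $i$, and it credits both effects to both agents. For egoists, block $(i,k)$ of $J+J^\top$ is $A_i+A_k^\top$. By (2), this is the response of an agent with $\mu_i=1$.

## 6 Inferring Altruism from Independent Mistakes

A candidate implies a value for each agent's mistake, namely the *residual*
$$\rho_i=\beta^{-1}\,\overline{\log\pi_i}-\hat q_{g,i}(\boldsymbol\pi_{-i}),$$
where the bar denotes centring. Gaps ask for the residuals to be small. We ask instead for them to be independent, and we no longer need Gaussian mistakes.

**Assumption 2.** Sessions follow Assumption 1, except that the variables $\xi_i(a)$ need only be independent, of mean zero, unbounded above, and with all exponential moments finite. Their laws are unknown and may depend on the group, the agent and the action.

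**Theorem 2.** *Under Assumption 2, for any $\beta,\delta>0$ and any selection rule, the residuals of a candidate in group $g$ have mean zero and are mutually independent across agents if and only if $\hat q_{g,i}=q_{g,i}$ for every $i\in g$.*

**Definition 1 (Independence gap).** Over the $N$ sessions of $g$, let $\bar\rho$ be the sample mean of $(\rho_i)_{i\in g}$. Let $\varphi$ be its empirical characteristic function, and $\varphi_i$ that of $\rho_i$. With $\phi$ the standard Gaussian density on $V^n$, set
$$\Gamma_g(\hat\theta)=|\bar\rho|^2+\int\Big|\varphi(t)-\prod_{i\in g}\varphi_i(t_i)\Big|^2\phi(t)\,dt .$$

The integral is the Gaussian-kernel statistic of [16]. Like the PSG, $\Gamma_g$ requires no equilibrium computation. It does require repeated sessions.

**Corollary 2.** *Let Assumption 2 hold, and let the prior have compact support containing $\theta$. Suppose that either*

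1. *$m\ge n+2$, the $A_i$ are distinct, and no three of the points $(\mu_i,A_i)$ are collinear; or*
2. *the population is $\kappa$-diverse with a common nonzero altruism level.*

*Then, almost surely as $N\to\infty$, the distribution proportional to $\mathbb P(\hat\theta)\exp(-cN\sum_g\Gamma_g(\hat\theta))$ concentrates on $\hat\lambda_i=\lambda_i$ for all $i$.*

When $m\ge n+2$, the first condition holds for almost every population. If $p\ge3$, it also holds for almost every egoistic population.

## 7 A Solvable Game

Theorem 1 takes $\beta$ small after fixing $\delta$. The next example fixes $\beta$ instead.

Let $n=2$, $\mathcal A=\{\pm1\}$ and $r_i=s_ia_ia_k$. Conformists have $s_i=1$ and contrarians have $s_i=-1$, with at least three agents of each kind. All agents have the same level $\lambda\in(-1,1)$.

**Proposition 2.** *Under Assumption 1, let $0<\beta<1/(1+\lambda)$. Minimise the expected gap, summed over all pairs, over all candidates.*

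*(a) For the summed gap and every $\delta>0$, minimisers exist, and all have $\hat\lambda_i=1$ for every $i$.*

*(b) For the PSG and small $\delta$, minimisers exist, and all assign every agent one level $\hat\lambda(\delta)$. This level tends to $1$ as $\delta\to0$.*

Above this range of $\beta$, two conformists can have several equilibria.

For example, take antisocial agents with $\lambda=-0.9$ and any $\beta<10$. As their mistakes vanish, their play tends to an exact equilibrium, while the altruism assigned to them by the PSG tends to $1$. For each $\delta>0$, the independence gap recovers $-0.9$ from the same sessions.

## 8 Conclusion

Scoring rewards by an equilibrium gap is not neutral about altruism. When partners adapt to each other's mistakes, it can report full cooperation among selfish or antisocial agents. For anyone screening agents for harmful tendencies, this is the costly direction of error. Testing the implied mistakes for independence removes it.

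We have not determined the bias for general rewards at large $\beta$, for populations with widely varying altruism, or in games where mistakes affect partners across states. It would also be useful to have a consistent method that needs only one session per group.

## References

[1] V. Aguirregabiria and P. Mira. Sequential estimation of dynamic discrete games. *Econometrica* 75, 2007.

[2] V. Aguirregabiria and P. Mira. Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. *Quantitative Economics* 10, 2019.

[3] J. Andreoni. Cooperation in public-goods experiments: kindness or confusion? *American Economic Review* 85, 1995.

[4] A. Bergerault, C. Kone and G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.

[5] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 1974.

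[6] R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. *Annals of Statistics* 6, 1978.

[7] H. Cao, G. Dayanıklı and X. Shi. Inverse learning of the altruism and cost level in mixed-individual mean field games. arXiv:2609.13469, 2026.

[8] C. Dimitrakakis and C. Rothkopf. Bayesian multitask inverse reinforcement learning. *EWRL*, 2011.

[9] A. Feik, P. Pinson and D. Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.

[10] T. Haavelmo. The statistical implications of a system of simultaneous equations. *Econometrica* 11, 1943.

[11] J. Liao, Z. Zhu, E. Fang, Z. Yang and V. Tarokh. Decoding rewards in competitive games: inverse game theory with entropy regularization. arXiv:2601.12707, 2026.

[12] H. Liu and Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.

[13] J. Mooij, D. Janzing, T. Heskes and B. Schölkopf. On causal discovery with cyclic additive noise models. *NeurIPS*, 2011.

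[14] J. Mooij, D. Janzing, J. Peters and B. Schölkopf. Regression by dependence minimization and its application to causal inference in additive noise models. *ICML*, 2009.

[15] N. Nisan and G. Noti. A "quantal regret" method for structural econometrics in repeated games. *EC*, 2017.

[16] N. Pfister, P. Bühlmann, B. Schölkopf and J. Peters. Kernel-based tests for joint independence. *J. R. Stat. Soc. B* 80, 2018.

[17] E. Tamer. Incomplete simultaneous discrete response model with multiple equilibria. *Review of Economic Studies* 70, 2003.

[18] V. Villin and C. Dimitrakakis. Inference of altruism and intrinsic rewards in multi-agent systems. arXiv:2509.07650, 2025.

[19] P. Whittle. On stationary processes in the plane. *Biometrika* 41, 1954.

## A Omitted Proofs

### A.1 Two Gaussian lemmas

The function $F$ is convex and homogeneous of degree two. Its distributional Hessian is therefore a positive semidefinite matrix of measures with polynomial growth. For polynomial vector fields $P,P'$ on $V^n$, put
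$$\mathcal H(P,P')=\int\phi\;P^\top\,\nabla^2F(d\xi)\,P'.$$
The next lemma uses the change of variables of [6].

**Lemma 2.** *Uniformly over fields with bounded degrees and coefficients,*
$$\mathbb EF(\xi+\epsilon P+\epsilon^2P')=\mathbb EF+\epsilon\,\mathbb E\langle\nabla F,P\rangle+\epsilon^2\Big(\mathbb E\langle\nabla F,P'\rangle+\tfrac12\mathcal H(P,P)\Big)+o(\epsilon^2).$$

*Proof.* Let $L=\log(1/\epsilon)$. Polynomially weighted Gaussian tails beyond radius $L-1$ are smaller than any power of $\epsilon$.

On the ball of radius $L$, the map $\xi\mapsto w=\xi+\epsilon P+\epsilon^2P'$ is within $\epsilon L^{O(1)}$ of the identity in $C^1$. It is thus a diffeomorphism onto a set lying between the balls of radii $L-1$ and $L+1$. Taylor expansion of its inverse and its Jacobian shows that the image density is
$$\phi(w)\big(1+\epsilon\psi_1(w)+\epsilon^2\psi_2(w)+O(\epsilon^3L^{O(1)})\big)$$
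for polynomials $\psi_1,\psi_2$. Testing against smooth functions of compact support gives
$$\psi_1\phi=-\operatorname{div}(P\phi),\qquad \psi_2\phi=-\operatorname{div}(P'\phi)+\tfrac12\sum_{s,t}\partial_s\partial_t(P_sP_t\phi),$$
where $s,t$ index coordinates. Integrate against $F$, restore the tails, and move the derivatives onto $F$. ∎

**Lemma 3.** *We have $\mathbb E[\xi\nabla F^\top]=2\alpha_0I$. If $D$ has zero diagonal blocks and $Z=\eta+D\xi$, then*
$$\tfrac12\mathcal H(Z,Z)=\alpha_0|\eta|^2+\alpha_1|D^+|^2+\alpha_0|D^-|^2 .$$
*For the summed gap, $\alpha_0=\alpha_1=1$. For the PSG, $1/n\le\alpha_0\le1$, $\alpha_1>0$ and $|\alpha_1-\alpha_0|\le\sqrt{8n/d}$.*

*Proof.* The function $F$ is invariant under orthogonal maps of each block and under permutations of the blocks. Hence $\mathbb E[\xi\nabla F^\top]$ is a multiple of $I$. Its trace is $2\mathbb EF$ by Euler's identity. Integration by parts then gives $\mathbb E[F\,(\xi\xi^\top-I)]=2\alpha_0I$ as well.

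By Lemma 2, $\frac12\mathcal H(Z,Z)$ is the $\epsilon^2$ coefficient of $\mathbb EF(\xi+\epsilon Z)$. The vector $\xi+\epsilon Z$ is Gaussian with mean $\epsilon\eta$ and covariance $I+2\epsilon D^++\epsilon^2DD^\top$. Put $G=\eta\eta^\top+DD^\top$. Up to an odd polynomial, the $\epsilon^2$ coefficient of its density relative to $\phi$ is
$$\tfrac12\big[\xi^\top G\xi-\operatorname{tr}G\big]+\tfrac12\big[(\xi^\top D^+\xi)^2-4|D^+\xi|^2+2|D^+|^2\big].$$
Integrated against $F$, the first term gives $\alpha_0(|\eta|^2+|D|^2)$. Conditionally on $X_1,\dots,X_n$, the second has mean
$$2\sum_{i<k}|D^+_{ik}|^2(X_i-1)(X_k-1),$$
so it gives $(\alpha_1-\alpha_0)|D^+|^2$. This proves the formula.

The values for the summed gap follow from independence of the $X_i$. For the PSG, let $i^*$ be the maximising index. Discarding the Hessian on the set of ties gives, for symmetric $D\ne0$,
$$\alpha_1|D|^2\ge\mathbb E|(D\xi)_{i^*}|^2>0 .$$
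Next, $d\le\mathbb EF\le nd$. Finally, $\operatorname{Var}F\le2nd$ by the Efron–Stein inequality, and $(X_1-1)(X_2-1)$ has mean zero and standard deviation $2/d$. Cauchy–Schwarz gives the last bound. ∎

In particular, for fixed $n$, the constants $\alpha_0,\alpha_1,\tau$ are bounded above and away from zero uniformly in $p$.

### A.2 Proof of Proposition 1

Centring the mistakes does not change (3), so take $\xi$ standard Gaussian on $V^n$. In this proof, $O(\epsilon^k)$ denotes a quantity bounded by $\epsilon^k$ times a fixed polynomial in $|\xi|$. Put $D=\hat J-J$ and $Z=\eta+D\xi$. Suppose first that $\eta$ is bounded.

**Step 1: the residuals.** Let $y_i=q_i+\delta\xi_i$ and $y^0=h+\delta\xi$. Since softmax has bounded derivatives,
$$x_i=\epsilon y_i+\epsilon^2U(y_i)+O(\epsilon^3)$$
for a quadratic map $U$. It follows that
$$y=y^0+\epsilon Jy^0+O(\epsilon^2),\qquad x_i=\epsilon y_i^0+\epsilon^2\big((Jy^0)_i+U(y^0_i)\big)+O(\epsilon^3).$$
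By the definition of $\eta$, we have $\hat h-h=\epsilon(\delta\eta-Dh)$. Therefore $v_i=(y_i-\hat q_i)/\delta$ satisfies
$$v_i=\xi_i-\epsilon Z_i-\epsilon^2\big((DJ)_{ii}\,\xi_i+f_i(\xi_{-i})\big)+O(\epsilon^3), \tag{5}$$
where the polynomial $f_i$ does not involve $\xi_i$. At this order, the higher coefficients of both games enter only through $f_i$.

**Step 2: the divergence.** Write $\operatorname{lse}$ for log-sum-exp. Taylor's formula gives
$$\mathrm{KL}_i=\beta^2\delta^2\int_0^1(1-t)\,v_i^\top\nabla^2\!\operatorname{lse}(\beta y_i-t\beta\delta v_i)\,v_i\,dt .$$
On $V$ we have $\nabla^2\!\operatorname{lse}(0)=I/p$. Hence
$$\frac{2p}{\beta^2\delta^2}\mathrm{KL}_i=v_i^\top(I+\epsilon W_1+\epsilon^2W_2)v_i+O(\epsilon^3),$$
where $W_j$ is a symmetric matrix, homogeneous of degree $j$ in $(y_i,v_i)$. Put $S(y,v)=\frac12W_1v$ and $S'(y,v)=(\frac12W_2-\frac18W_1^2)v$. The right side equals $|v_i+\epsilon S+\epsilon^2S'|^2+O(\epsilon^3)$. The map $S$ commutes with relabelling of the actions.

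Substituting (5), we obtain
$$\frac{2p}{\beta^2\delta^2}\Delta=F(\xi+\epsilon P+\epsilon^2P')+O(\epsilon^3),$$
where
$$P=P^0-Z,\qquad P'_i=P^1_i-(DJ)_{ii}\xi_i-f_i-\partial_vS(y_i^0,\xi_i)\,Z_i .$$
Here $P_i^0=S(y_i^0,\xi_i)$, and neither $P^0$ nor $P^1$ depends on the candidate. Apply Lemma 2, and collect in $\ell_\beta$ all terms that do not depend on the candidate.

**Step 3: the terms that vanish.** We use two facts. First, $\nabla_iF$ is odd in $\xi_i$ and even in every other block. Second, a linear functional on $V$ that is invariant under relabelling is zero.

- The terms $\mathbb E\langle\nabla_iF,Z_i\rangle$ and $\mathbb E\langle\nabla_iF,f_i\rangle$ vanish, since $Z_i$ and $f_i$ do not involve $\xi_i$.
- Consider $\mathbb E\langle\nabla_iF,\partial_vS\,Z_i\rangle$. The part containing $D_{ik}\xi_k$ is odd in $\xi_k$. For the part containing $\eta_i$, write $\partial_vS(y_i^0,\xi_i)=\partial_vS(h_i,0)+\partial_vS(\delta\xi_i,\xi_i)$. The first summand gives an integrand odd in $\xi_i$. The second gives an invariant functional of $\eta_i$. All three parts vanish.
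- The form $\mathcal H$ is unchanged when both fields are transported by a sign change $\xi_j\mapsto-\xi_j$. Write $P^0_l=\frac12W_1(h_l,0)\xi_l+S(\delta\xi_l,\xi_l)$. As fields in block $l$, the first summand is fixed by every sign change, and the second changes sign only for $j=l$. In block $i$, the field $\eta_i$ changes sign only for $j=i$, and $D_{ik}\xi_k$ changes sign exactly for $j\in\{i,k\}$. So the only possible contributions to $\mathcal H(P^0,Z)$ pair $S(\delta\xi_i,\xi_i)$ with $\eta_i$. Each is an invariant functional of $\eta_i$. Thus $\mathcal H(P^0,Z)=0$.

**Step 4: the terms that remain.** By Lemma 3, the remaining candidate-dependent terms of order $\epsilon^2$ are
$$\alpha_0|\eta|^2+\alpha_1|D^+|^2+\alpha_0|D^-|^2-2\alpha_0\operatorname{tr}(DJ).$$
We have $\operatorname{tr}(DJ)=\langle D^+,J^+\rangle-\langle D^-,J^-\rangle$. Completing the squares gives, up to a constant,
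$$\alpha_0|\eta|^2+\alpha_1\big|\hat J^+-(1+\alpha_0/\alpha_1)J^+\big|^2+\alpha_0|\hat J^-|^2 .$$
This proves (a).

For (b), fix all coefficients of the candidate except $\hat h$. The gap is convex in $\hat q$, so $\Phi_\beta$ is convex in $\eta$. By (a), for small $\beta$ its values on the sphere $|\eta|=1$ exceed its value at $0$. By convexity, so do its values outside that sphere. Inside the sphere, (a) applies directly. ∎

### A.3 Proof of Lemma 1

Let $\mathcal E$ be the root mean square on the right side of the lemma. Let $\|\cdot\|_2$ denote the $L^2$ norm over uniformly chosen distinct agents. Write $Y_{kl}=A^\star_k-A_l^\star$ and $\hat Y_{kl}=\hat A_k-\hat A_l$.

Replace $i$'s partner $k$ by an outsider $l$, keeping the rest of the group. Subtracting the two instances of (2) shows that
$$u_{ikl}=\hat\mu_i\hat Y_{kl}-\mu^\star Y_{kl}\quad\text{satisfies}\quad\|u\|_2\le2\mathcal E .$$
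Now $\hat\mu_ju_{ikl}-\hat\mu_iu_{jkl}=\mu^\star(\hat\mu_i-\hat\mu_j)Y_{kl}$. Diversity therefore gives
$$\|\hat\mu_i-\hat\mu_j\|_2\le\frac{4M\mathcal E}{|\mu^\star|\kappa}.$$

Next replace $i$ itself by an outsider $j$. By (2),
$$\|\hat Y_{ij}-Y_{ij}\|_2\le2\mathcal E+(n-1)M\,\|\hat\mu_i-\hat\mu_j\|_2 .$$

Finally, $(\hat\mu_i-\mu^\star)Y_{kl}=u_{ikl}-\hat\mu_i(\hat Y_{kl}-Y_{kl})$. The left side has norm at least $\kappa\|\hat\mu_i-\mu^\star\|_2$. The right side has norm $O(\mathcal E)$ by the preceding bounds. ∎

### A.4 Proof of Theorem 1

Let $\bar\Phi(\hat\theta)$ be the average of $\Phi_\beta$ over the groups. Constants $C$ depend only on $n,\lambda,M,\kappa$. All $o(1)$ terms are uniform in $m$.

**Step 1: a cooperative population that fits well.** Define $\theta^\star$ by
$$\mu_i^\star=1,\qquad A_i^\star=\tau(1+\mu)A_i,\qquad B_i^\star=2\tau\mu B_i,$$
with zero constant and higher coefficients. By (2), $J_g^\star=\tau(J_g+J_g^\top)$ in every group. Hence $\mathcal Q(J_g^\star)=0$.

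It remains to choose the linear coefficients. With $D=J_g^\star-J_g$, we have
$$\sum_{k\ne i}D_{ik}=(n-1)(A_i^\star-A_i)+\sum_{k\in g\setminus i}G_k,\qquad G_k=(A^\star_k-\mu A_k)^\top+(n-2)(B_k^\star-\mu B_k).$$
Let $\bar h$ be any one of the vectors $h_{g,i}$, and set
$$b_i^\star=b_i-\epsilon(n-1)(A^\star_i-A_i)\bar h,\qquad e_k^\star=\mu e_k-\epsilon G_k\bar h .$$
Then $\delta\eta_i=\sum_{k\ne i}D_{ik}(h_{g,k}-\bar h)$. Proposition 1(a) gives
$$\bar\Phi(\theta^\star)\le C\omega^2/\delta^2+o(1).$$

For egoists there is a second choice $\theta^\circ$:
$$\mu_i^\circ=1,\quad A_i^\circ=A_i,\quad b_i^\circ=b_i,\quad e^\circ_k=-\epsilon A_k^\top b_k,$$
with all other coefficients zero. Here $J_g^\circ=J_g+J_g^\top$ and $h_{g,k}=b_k$, so $\eta=0$. Thus $\bar\Phi(\theta^\circ)\le C(\tau-1)^2+o(1)$.

For small $\beta$, both points lie in the support of the prior. So the support contains a point $\theta'$ with $\bar\Phi(\theta')\le C\,\mathrm{err}^2+o(1)$.

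**Step 2: every good fit is cooperative.** Suppose that $\hat\theta$ lies in the support and $\bar\Phi(\hat\theta)\le\bar\Phi(\theta')+4t$, where $t>0$. We have
$$\mathcal Q(\hat J_g)\ge\min(\alpha_0,\alpha_1)\,|\hat J_g-J^\star_g|^2 .$$
By Proposition 1(b), the average of $|\hat J_g-J_g^\star|^2$ is at most $C(\mathrm{err}^2+t)+o(1)$. Since $\tau>1/2$, the population $\theta^\star$ is $(|1+\mu|\kappa/2)$-diverse. Lemma 1 now gives
$$\operatorname{rms}_i\big(\hat\lambda_i-(n-1)\big)\le C\,\mathrm{err}+C\sqrt t+o(1).$$
Choose $t$, and then $\beta_0$, so that the last two terms sum to at most $\zeta$.

**Step 3: concentration.** Fix $\beta<\beta_0$. Let $\hat\Phi$ be the version of $\bar\Phi$ in which expected gaps are replaced by averages over the sessions. On the support of the prior, each session's gap is bounded and is Lipschitz in the parameters of its $n$ agents.

In the supremum norm over agents, the support has nets of any fixed mesh with $e^{O(m)}$ points. Hoeffding's inequality and a union bound give $\sup|\hat\Phi-\bar\Phi|\le t$, except with probability $e^{O(m)-\Omega(T)}$.

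The set $\{\bar\Phi\le\bar\Phi(\theta')+t\}$ has prior mass at least $e^{-O(m)}$. On the event above, $\hat\Phi$ is larger by at least $t$ on $\{\bar\Phi>\bar\Phi(\theta')+4t\}$ than on that set. The posterior mass of $\{\bar\Phi>\bar\Phi(\theta')+4t\}$ is thus at most
$$\exp\Big(O(m)-c\,t\,\frac{\beta^4\delta^2}{2p^3}\,T\Big).$$
Together with Step 2, this proves the theorem. Corollary 1 follows from the values of $\tau$ in Lemma 3. ∎

### A.5 Proof of Theorem 2

Absorb $\delta$ into $\xi$ and put $f_i=q_i-\hat q_i$. Then $\rho_i=\bar\xi_i+f_i(\boldsymbol\pi_{-i})$, where $\bar\xi_i$ is the centred mistake. If all $f_i$ vanish, the residuals are independent and have mean zero. We prove the converse.

For an action $a$, let
$$C_a=\{t\in V:\ t(a')<0\text{ for all }a'\ne a\}.$$
This is a nonempty open cone on which $t(a)>0$. Fix a joint action $\mathbf a$ and vectors $t_i\in C_{a_i}$. For $\nu>0$, let $\Pr_\nu$ be the law of a session reweighted in proportion to $\exp(\nu\sum_i\langle t_i,\xi_i\rangle)$.

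Under $\Pr_\nu$ the coordinates of $\xi$ remain independent. For $L>0$ and $a'\ne a_i$,
$$\Pr\nolimits_\nu\big(\xi_i(a')>L\big)\le e^{-\nu|t_i(a')|L},\qquad \Pr\nolimits_\nu\big(\xi_i(a_i)<2L\big)\le\frac{e^{-\nu t_i(a_i)L}}{\Pr(\xi_i(a_i)\ge3L)} .$$
The first bound holds because the normalising constant is at least $1$, by Jensen's inequality. The second follows by restricting the normalising integral to $\{\xi_i(a_i)\ge3L\}$.

Outside these events, every agent's mistake favours $a_i$ by at least $L$. Since $q$ is bounded, every solution of (3) is then within $o(1)$ of $\mathbf a$ as $L\to\infty$. The functions $f_i$ are bounded and continuous, and the exponential rates above grow with $L$. Letting $\nu\to\infty$ and then $L\to\infty$, we obtain
$$\frac1\nu\log\mathbb E_\nu\exp\Big(\nu\sum_i\langle t_i,f_i(\boldsymbol\pi_{-i})\rangle\Big)\longrightarrow\sum_i\langle t_i,f_i(\mathbf a_{-i})\rangle . \tag{6}$$

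If the residuals are independent, the left side of (6) equals
$$\frac1\nu\sum_i\Big(\log\mathbb Ee^{\nu\langle t_i,\rho_i\rangle}-\log\mathbb Ee^{\nu\langle t_i,\xi_i\rangle}\Big).$$
Replacing $t_i$ by another $t_i'\in C_{a_i}$ changes this expression by an amount that does not depend on $t_{-i}$. The same holds for the limiting change, which is $\langle t_i'-t_i,f_i(\mathbf a_{-i})\rangle$.

The differences $t_i'-t_i$ span $V$, so $f_i(\mathbf a_{-i})$ does not depend on $\mathbf a_{-i}$. By multilinearity, $f_i$ is constant. Since $\rho_i$ has mean zero, the constant is zero. ∎

### A.6 Proof of Corollary 2

For each $\hat\theta$, the strong law and dominated convergence show that $\Gamma_g(\hat\theta)$ converges almost surely to its population value. Residuals are Lipschitz in $\hat\theta$, uniformly in $\boldsymbol\pi$, so the convergence is uniform on the compact support.

The limit of $\sum_g\Gamma_g$ is continuous and vanishes at $\theta$. The distribution in the corollary therefore concentrates on every neighbourhood of its zero set. By Theorem 2, $\hat J_g=J_g$ for all $g$ on that set. It remains to deduce $\hat\mu=\mu$.

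Under the second condition, this is Lemma 1. Under the first, exchanging partners as in A.3 gives
$$\hat\mu_i(\hat A_k-\hat A_l)=\mu_i(A_k-A_l)\qquad\text{for distinct }i,k,l .$$
If every $\hat\mu_i$ is zero, then so is every $\mu_i$. Otherwise choose $j$ with $\hat\mu_j\ne0$ and put $t=\mu_j/\hat\mu_j$. Then $\hat A_k=tA_k+G$ for all $k\ne j$ and some matrix $G$. Choosing $k,l\notin\{i,j\}$ gives $\mu_i=t\hat\mu_i$ for every $i$.

Now take three agents other than $j$, and let each play with the same $n-1$ further agents. For these three, (2) gives
$$(1-t)A_i=G+\hat\mu_iY$$
with a common matrix $Y$. If $t\ne1$, the three points $(\mu_i,A_i)$ are affine functions of $\hat\mu_i$, and hence collinear. So $t=1$. ∎

### A.7 Proof of Proposition 2

Let $z_i$ be half the log-odds of action $+1$, so that $\tanh z_i$ is agent $i$'s mean action. In a pair, (3) becomes
$$z_1=k_1\tanh z_2+\sigma\xi_1',\qquad z_2=k_2\tanh z_1+\sigma\xi'_2,$$
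where $\sigma=\beta\delta/\sqrt2$ and $\xi'$ is standard Gaussian. Put $k=\beta(1+\lambda)\in(0,1)$ and $k'=\beta(1-\lambda)$. Then $(k_1,k_2)$ is $(k,k)$ for two conformists, $(-k,-k)$ for two contrarians, and $(k',-k')$ for a mixed pair.

The solution is unique and satisfies $|z|\le C\sigma|\xi'|$. For like pairs this follows from contraction. For mixed pairs, eliminating either coordinate leaves an equation of slope at least $1$ in the other. In each case $z$ has a positive density.

**Each pair has a unique best fit.** A candidate predicts $\hat z_i=H_i+K_i\tanh z_{-i}$. The expected gap is convex and coercive in $(H,K)$. For the summed gap it is strictly convex, since $\mathrm{KL}_i$ is strictly convex in $\hat z_i$.

For the PSG, fix $(H,K)$. Each agent $i$ has the strictly larger divergence on a nonempty open set of $z$: take $z_i$ large and $z_{-i}$ near $\hat z_{-i}$. On that set the PSG locally equals $\mathrm{KL}_i$, so the expected gap is again strictly convex.

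**Symmetries.** The map $z\mapsto-z$ preserves the law in every pair, so $H=0$ at the minimum. For conformists, exchanging the coordinates gives $K=(t,t)$ for some $t$. Reversing the sign of one coordinate then gives $K=(-t,-t)$ for contrarians. For a mixed pair, $(z_1,z_2)\mapsto(z_2,-z_1)$ preserves the law, so $K=(t',-t')$ for some $t'$.

Suppose that $t>|t'|$. The candidate
$$\hat r_i=\frac{t+t'}{2\beta}\,s_ia_ia_{-i},\qquad\hat\lambda_i=\frac{t-t'}{t+t'} \tag{7}$$
attains the minimum in every pair at once. Every minimiser therefore has the same response matrices as (7). By Lemma 1, it has the same altruism levels.

**(a) Summed gap.** The derivative in $K_i$ at zero is $-\mathbb E[\tanh z_1\tanh z_2]$. For a mixed pair this vanishes by symmetry, so $t'=0$. For conformists, the density of $z$ is a function even in each coordinate, multiplied by
$$\exp\big(k(z_1\tanh z_2+z_2\tanh z_1)/\sigma^2\big).$$
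The exponent has the sign of $z_1z_2$, so the expectation is positive and $t>0$. Hence (7) gives $\hat\lambda_i=1$.

**(b) PSG.** As $\sigma\to0$, the vector $z/\sigma$ tends to the solution $w$ of $w_i=k_iw_{-i}+\xi_i'$. We have $\mathrm{KL}_i\le(z_i-\hat z_i)^2/2$. By dominated convergence, at $H=0$,
$$2\sigma^{-2}\,\mathbb E\Delta\longrightarrow\mathbb E\max_i\,(w_i-K_iw_{-i})^2 .$$

For a mixed pair, $w$ is isotropic. Along $K=(s,-s)$ the limit is therefore $(1+s^2)\,\mathbb E\max(w_1^2,w_2^2)$. By convexity, $t'\to0$.

For conformists, along $K=(s,s)$ the limit has derivative
$$-2\,\mathbb E[w_1w_2]=-\frac{4k}{(1-k^2)^2}<0$$
at zero. By convexity, $\liminf t>0$. Thus $t>|t'|$ for small $\delta$, and (7) gives $\hat\lambda(\delta)\to1$. ∎
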